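# A Square-Root Threshold for Size-Independent Online Voltage Control with an Unknown Grid Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing finite-mistake guarantees for voltage control on an unknown grid rely on a centrally learned model, and their bounds grow with the number of buses. We determine, up to logarithmic factors, how much margin is needed for a bound that does not depend on the size of the grid. Suppose that loads move each voltage by at most $\eta$ per step, that the inverters together can move it by at most $V$, and that at each instant the true grid can be held within $b$ of nominal. We take $b\le V/2$ and $\eta/V$ small.

On every linearized grid, radial or meshed, one deterministic controller holds all buses within $2b+\tilde O(\sqrt{\eta V})$. The only exceptions are $\tilde O(\sqrt{V/\eta})$ steps after the start and after each reconfiguration or load jump. The controller uses a common clock, but no communication and no model. The guarantee extends to the exact AC equations on lightly loaded radial grids, with an extra term quadratic in the loading.

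Conversely, for limits narrower than $2b+\Omega(\sqrt{\eta V/\log(V/\eta)})$, no size-independent bound exists against adaptive loads. This holds even for centralized, randomized controllers on linearized radial grids.

## 1 Introduction

Inverters can keep the voltages of a distribution grid within safe limits by adjusting their reactive power. The right adjustment depends on the topology and line impedances, which operators often do not know and which change whenever the grid is reconfigured.

Yeh, Yu, Shi, and Wierman [1, 2] showed that this ignorance costs only finitely many violations, even under adversarial loads. Their controller collects all voltages, maintains a model consistent with the data, and acts robustly with respect to that model. Their best bound for $n$ buses is of order
$$n^2\,\mathrm{diam}(\mathcal X)\,\|\overline q-\underline q\|_2/\epsilon .$$
Here $\mathcal X$ is a convex set of candidate models, $[\underline q,\overline q]$ is the reactive power range, and $\epsilon$ is a margin. The theorem concerns one fixed, linearized, radial network, and it requires every candidate model to be feasible.

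However, a bound that grows with $n$ says little about a large grid that is reconfigured often. Model-free local controllers would avoid learning altogether, but those tested in [1] performed poorly under moving loads and limited reactive power. Decentralized control and meshed networks are both left open there. This leads to our question: *when can the number of violations be bounded independently of the size of the unknown grid, and does such a bound require learning or communication?*

### 1.1 Contributions

We show that the threshold for the voltage limits is $2b+\tilde\Theta(\sqrt{\eta V})$, and that it is reached without learning or communication.

Theorem 1 gives the controller. With a margin $\epsilon$ above $\sqrt{\eta V}$ by a polylogarithmic factor, it makes $\tilde O(V/\epsilon)$ violations at the start and per reconfiguration. It respects the inverter limits, needs meters only at inverters, and assumes feasibility only of the true grid.

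Theorem 2 gives the converse. Below the threshold, every controller can be forced into $\Omega((\epsilon/V)\log n)$ violations. The obstruction is the unknown topology: the controller may read every meter and know every line parameter.

The upper bound rests on a weighted monotonicity inequality (Lemma 1) that provides a separate Lyapunov function for each bus. We prove it for the exact DistFlow equations under a loading condition that does not involve $n$. It also gives a weaker size-independent guarantee, with small constants, for ordinary projected integral control (Theorem 3).

These results do not subsume [1, 2], which allow faster loads and tighter limits in exchange for stronger prior assumptions and a size-dependent bound.

### 1.2 Related Work

The closest work is [1, 2], which builds on the consistent model chasing framework of Ho et al. [3]. Alternatives identify the topology by probing [4] or repeatedly fit a local linearization of the AC equations [5].

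Convergence of local Volt/VAR rules for fixed loads is well understood [6, 7, 8]. Liu, Shi, and Zhu [9] bound the error in tracking a moving optimizer, in a norm aggregated over buses. Bolognani et al. [10] show that local rules can have infeasible equilibria even when a feasible point exists. We know of no published worst-bus violation bound that is independent of $n$ under adversarial loads and saturation.

Several ingredients have classical sources. The linear case of Lemma 1 is a Kato-type inequality; see [11, Remark 2.6] for a version with nonnegative injections. Lemma 2 is an application of the maximum principle. Computing an implicit step by a few fixed-point iterations follows Nemirovski [12], and Lyapunov functions that measure the speed of monotone dynamics appear in [13]. The lower bound uses the principle that causal feedback cannot lower the entropy of a disturbance [14], together with the method of types [15].

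## 2 Model

The grid is a connected graph on buses $0,1,\dots,n$. Bus $0$ is the substation and has a fixed voltage. Let $v\in\mathbb R^n$ be the squared voltage magnitudes, and let $q\in\mathcal Q=[\underline q,\overline q]$ be the controllable reactive injections. Put $c=(\overline q-\underline q)/2$. The inverter buses form the set $\mathcal C=\{j:c_j>0\}$.

At time $t\ge1$ the controller has seen $v(1),\dots,v(t)$ and chooses $q(t)\in\mathcal Q$. The value $q(0)$ is given, and
$$v(t+1)=F_t(q(t)).$$
The map $F_t$ is unknown and may be chosen with knowledge of $q(t)$. It has one of two forms.

**Linear model.** Let $L$ be the Laplacian with weight $1/(2x_{jk})$ on each line of reactance $x_{jk}>0$, with row and column $0$ deleted. Its inverse $X=L^{-1}$ is entrywise nonnegative, and
$$F_t(q)=Xq+v^{\rm par}(t),$$
where $v^{\rm par}(t)$ collects the exogenous effects. On a tree this is the model of [1].

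For a tree, write $j^-$ for the parent of $j$, and $k\preceq j$ if $k\neq0$ lies on the path from $0$ to $j$. Index each line by its endpoint farther from the substation. Then $X_{ij}=2\sum_{k\preceq i,\,k\preceq j}x_k$.

**AC model.** The grid is a tree with impedances $z_j$ and reactances $x_j=\operatorname{Im}z_j>0$. The voltages $F_t(q)$ solve the DistFlow equations [16]:
$$
\begin{aligned}
S_j&=p_j(t)+\mathbf i\,(q^e_j(t)+q_j)+\sum_{k:\,k^-=j}(S_k-z_k\ell_k),\\
v_j-v_{j^-}&=2\operatorname{Re}(\bar z_jS_j)-|z_j|^2\ell_j,\qquad \ell_j=|S_j|^2/v_j .
\end{aligned}\tag{1}
$$
Here $p$ and $q^e$ are exogenous, and $S_j$ is the power that bus $j$ sends toward its parent. The matrix $X$ is defined as above.

A *violation* is a time at which $\|v-v^{\rm nom}\|_\infty>B$, where $B$ is the half-width of the voltage limits.

We normalize actions by $q_j=(\underline q_j+\overline q_j)/2+c_js_j$ with $s_j\in[-1,1]$, and also write $F_t(s)$. The deviation produced by action $s(t)$ is $y(t)=v(t+1)-v^{\rm nom}$. Products, absolute values, and inequalities of vectors are entrywise.

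## 3 Size-Independent Online Voltage Control

### 3.1 Algorithm

Every inverter runs Algorithm 1 on its own voltage, following the same schedule. Brackets $[\,\cdot\,]$ denote clipping to $[-1,1]$.

> **Algorithm 1** (at inverter $j$)
>
> **Inputs:** a swing bound $V$ and a margin $\epsilon\in(0,V]$.
>
> Set $\Lambda=20+\lceil2\ln(V/\epsilon)\rceil$ and $h_*=\epsilon/(48\Lambda)$. Let $h^*$ be the smallest number of the form $2^ih_*$ that is at least $V$.
>
> **Procedure:** repeat the following *cycle* forever. For $h=h^*,h^*/2,\dots,h_*$, perform one *sweep*:
>
> 1. Set $a=h/(400V)$, $\mu=h/40$, $\delta=\mu a/4$, and $J=\lceil4\Lambda h/\delta\rceil$.
> 2. For $k=0,\dots,J$, define
> $$\theta_k=\Lambda h\,(5-4k/J),\qquad \psi_k(r)=a\operatorname{sign}(r)\big(e^{(|r|-\theta_k)_+/h}-1\big).$$
> 3. For $k=1,\dots,J$, perform one *frame*. Store the current action as $\bar s_j$, and for $\Lambda$ consecutive steps play
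> $$s_j(t)=\big[\,\bar s_j-\psi_k\big(y_j(t-1)+\mu s_j(t-1)\big)\big].$$

The response grows exponentially outside a deadband $\theta_k$. Its gain can far exceed $1/V$, the scale at which all inverters can safely react together. The proof shows that the inverters using a high gain at any moment have little combined influence on any one bus. Each frame therefore converges.

The deadband shrinks slowly from a value so large that no inverter moves. This restores control from any state, without the inverters having to detect that the grid has changed.

### 3.2 Assumptions

**Assumption 1.** Except at an unknown set of times called *events*, $F_t$ and $F_{t-1}$ come from the same network and model, and
$$\sup_{q\in\mathcal Q}\|F_t(q)-F_{t-1}(q)\|_\infty\le\eta.$$

In the linear model this is the disturbance bound of [1]. At an event, the topology, impedances, and loads may change arbitrarily, subject to the next two assumptions.

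**Assumption 2.** At all times, $\|Xc\|_\infty\le V$.

In the AC model, the following also hold for some positive constants $v_{\min},\kappa,\beta$. For every $q\in\mathcal Q$, $F_t(q)$ is a solution of (1) with all $v_j\ge v_{\min}$, and $|p_j+\mathbf i(q_j^e+q_j)|\le\sigma_j$. The bounds $\sigma_j$ are constant between events. With $m_j=\sum_{k\succeq j}\sigma_k/v_{\min}$,
$$|z_j|\le\kappa x_j,\qquad \sum_{j\preceq i}|z_j|m_j\le\beta\quad\text{for all } i,\qquad \kappa\beta\le\tfrac18 .$$

The *swing* $V$ bounds the linearized voltage change when all inverters move from mid-range to full output. It is all that the controller knows about the network.

The loading $\beta$ is roughly the worst-case relative voltage drop. If no line has more resistance than reactance, $\beta\le0.088$ suffices. We set $\zeta=0$ in the linear model and $\zeta=2\beta^2v_{\min}$ in the AC model.

**Assumption 3.** There is $b\in[0,V]$ such that for every $t$, some $q\in\mathcal Q$ satisfies $\|F_t(q)-v^{\rm nom}\|_\infty\le b$.

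This concerns only the true grid. The controller does not know $b$, and the feasible point may move arbitrarily.

### 3.3 Main results

**Theorem 1 (Main result).** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le V$, and let Assumptions 1–3 hold with*
$$\eta\le\frac{\epsilon^2}{C\,V\log^3(2V/\epsilon)} .$$
*A cycle of Algorithm 1 has length $P\le C(V/\epsilon)\log^3(2V/\epsilon)$. Except in the first $2P$ steps from the start or from an event:*

1. *each inverter bus has $y_j\le\epsilon$ unless $s_j=-1$, and $y_j\ge-\epsilon$ unless $s_j=1$;*
2. *every bus has $|y_i|\le2b+2\zeta+\epsilon$.*

*Hence, if $B\ge2b+2\zeta+\epsilon$ and there are $E$ events, there are at most $2P(E+1)$ violations. If all inverter buses start within $\epsilon/24$ of nominal, there are none before the first event.*

The condition on $\eta$ cannot be relaxed by more than logarithmic factors.

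**Theorem 2 (Lower bound).** *There is an absolute constant $C'$ with the following property. Let $\epsilon>0$, $V\ge C'\epsilon$, $0\le b\le V/2$, $B=2b+\epsilon$, and*
$$\eta\ge C'\,\frac{\epsilon^2\log(V/\epsilon)}{V}.$$
*For infinitely many $n$, every controller, possibly centralized and randomized, makes at least $(\epsilon/V)\log_2n$ violations with probability at least $1/2$ on some radial linear instance with $n$ buses. The instance satisfies Assumptions 1–3, has no events, and starts with all inverter buses at nominal voltage. Its disturbance depends on the current action.*

Solving both conditions for $\epsilon$ gives the threshold.

**Corollary.** *Let $0\le b\le V/2$, and let $\eta/V>0$ be sufficiently small. In the linear model without events, let $B^\star$ be the infimum of the $B$ for which some controller has a violation bound independent of $n$. Then*
$$2b+\Omega\Big(\sqrt{\eta V/\log(V/\eta)}\Big)\le B^\star\le2b+O\Big(\sqrt{\eta V\log^3(V/\eta)}\Big).$$

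Our constants are large and have not been optimized. The proof of Theorem 1 applies when $\eta\le\epsilon^2/(2\cdot10^8\Lambda^3V)$. The next result has a worse exponent but small constants. Throughout, we write $W=4V$.

**Theorem 3 (Integral control).** *Let Assumptions 1–3 hold, let $\mu>0$, and put $\lambda=W/(W+\mu)$. Consider the rule*
$$s_j(t)=\big[\lambda\big(s_j(t-1)-y_j(t-1)/W\big)\big].$$
*If $t\ge k$ and none of $t-k+1,\dots,t$ is an event, then*
$$\|y(t)\|_\infty\le2b+2\zeta+\mu+W\sqrt{1+W/\mu}\,\big(\eta/\mu+2\lambda^k\big).$$

For $\eta\le V$, optimizing $\mu$ gives a steady-state margin of $O(\eta^{2/5}V^{3/5})$.

## 4 Proofs

We first establish two properties of the grid. We then analyze one sweep and deduce Theorem 1. Theorems 3 and 2 follow.

### 4.1 Weighted monotonicity

**Lemma 1.** *Under Assumption 2 there is a nonnegative matrix $A$, constant between events, with $A\mathbf 1\le W\mathbf 1$ and zero columns outside $\mathcal C$, such that the following holds. For any actions $s,s'$, the differences $e=s-s'$ and $g=F_t(s)-F_t(s')$ satisfy*
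$$g^2\le A(e\,g),\qquad \|g\|_\infty\le\big\|A|e|\big\|_\infty,\qquad \|g-X(c\,e)\|_\infty\le\zeta.\tag{2}$$

*Proof.* The second inequality follows from the first. Put $\Delta q=ce$ and $g_0=0$. For the first inequality it suffices to find $G\ge0$ with $Gc\le4V\mathbf 1$ and $g^2\le G(g\,\Delta q)$, and then take $A=G\operatorname{diag}(c)$.

*Linear model.* Summing $g_j^2-g_k^2\le2g_j(g_j-g_k)$ over the weighted lines at $j$ gives $L(g^2)\le2g\,\Delta q$. Since $X\ge0$, we may take $G=2X$. The third inequality is immediate.

*AC model: losses.* Expanding one factor $m_k$ and exchanging sums gives
$$\sum_{k\succeq j}|z_k|m_k^2\le\beta m_j.\tag{3}$$
Equations (1) imply $|S_k-z_k\ell_k|^2=\ell_kv_{k^-}$. Hence
$$\sqrt{\ell_j}\le\sigma_j/\sqrt{v_{\min}}+\sum_{k^-=j}\sqrt{\ell_k},$$
and by induction $\ell_j\le v_{\min}m_j^2$.

The function $|S|^2/v$ is convex, so $|S_j|/v_j\le m_j$ along the segment joining the two solutions. Integrating its gradient gives
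$$|\Delta\ell_j|\le2m_j|\Delta S_j|+m_j^2|g_j|.$$

Define
$$f_j=\sum_{k\succeq j}\Delta q_k,\qquad \tau_j=\sum_{k\succeq j}|z_k||\Delta\ell_k|,\qquad \phi_j=2|f_j|+2\tau_j+m_j|g_j| .$$
By (1), $\Delta S_j=\mathbf if_j-\sum_{k\succ j}z_k\Delta\ell_k$. Therefore $|\Delta\ell_j|\le m_j\phi_j$, and
$$g_j-g_{j^-}=2x_jf_j+d_j,\qquad |d_j|\le2|z_j|\tau_j.\tag{4}$$
Since $|\Delta\ell_k|\le v_{\min}m_k^2$, inequality (3) gives $\tau_j\le v_{\min}\beta m_j$. Summing (4) along a path now proves the third inequality in (2).

Cauchy–Schwarz and (3) also give
$$\tau_j^2\le\beta m_j\sum_{k\succeq j}|z_k|\phi_k^2.\tag{5}$$

*A weighted norm.* Fix a bus $i$ and set $X_{i0}=0$. Let
$$\omega_j=\tfrac12(X_{ij}+X_{ij^-}),\qquad \|f\|^2=\sum_j\omega_j|z_j|f_j^2 .$$
The weights $\omega_j$ are nondecreasing away from the root, and $X_{ij}/2\le\omega_j\le X_{ij}$. By (5),
$$\|\tau\|^2\le\beta\sum_k|z_k|\phi_k^2\sum_{j\preceq k}\omega_j|z_j|m_j\le\beta^2\|\phi\|^2 .$$

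Define $\gamma_1,\gamma_2\ge0$ by
$$\gamma_1^2=\frac1\beta\sum_{j\preceq i}|z_j|m_j\frac{g_j^2+g_{j^-}^2}2,\qquad \gamma_2^2=\frac{\|m\,g\|^2}{2\beta^2}.$$
Each is a combination of the $g_j^2$ with nonnegative coefficients that sum to at most one and do not depend on the two solutions. For $\gamma_2$ this follows from
$$\|m\|^2\le\sum_{k\preceq i}2x_k\sum_{j\succeq k}|z_j|m_j^2\le2\beta^2.$$

The triangle inequality gives $(1-2\beta)\|\phi\|\le2\|f\|+\sqrt2\beta\gamma_2$. Put $\Phi=\|f\|/\sqrt\kappa$. Using $\kappa\ge1$ and $\kappa\beta\le1/8$, we obtain
$$2\beta\sqrt\kappa\,\|\phi\|\le\tfrac23\Phi+\tfrac1{16}\gamma_2.\tag{6}$$

*Summation by parts.* Let $\hat g_j=(g_j+g_{j^-})/2$. The difference $X_{ij}-X_{ij^-}$ equals $2x_j$ for $j\preceq i$ and zero otherwise. With (4),
$$
\begin{aligned}
\sum_jX_{ij}g_j\Delta q_j&=\sum_jf_j\,(X_{ij}g_j-X_{ij^-}g_{j^-})\\
&=\sum_j\omega_jf_j(2x_jf_j+d_j)+\tfrac12g_i^2-\sum_{j\preceq i}d_j\hat g_j .
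\end{aligned}
$$
The first sum on the last line is at least $2\Phi^2-2\beta\sqrt\kappa\,\Phi\|\phi\|$. By (4), (5), and Cauchy–Schwarz, the final sum has absolute value at most
$$2\beta\gamma_1\Big(\sum_k|z_k|\phi_k^2\sum_{j\preceq i,\,j\preceq k}|z_j|\Big)^{1/2}\le2\beta\sqrt\kappa\,\gamma_1\|\phi\| .$$
By (6), the two error terms total at most
$$\big(\tfrac23\Phi+\tfrac1{16}\gamma_2\big)(\Phi+\gamma_1)\le2\Phi^2+\tfrac3{16}\gamma_1^2+\tfrac1{16}\gamma_2^2.$$
Here we used $\tfrac23\Phi\gamma_1\le\Phi^2+\gamma_1^2/9$, and the arithmetic–geometric mean inequality for the other two cross terms.

Collecting these bounds over $i$ gives
$$X(g\,\Delta q)\ge\tfrac12g^2-\tfrac14\Pi g^2$$
for a fixed nonnegative matrix $\Pi$ with row sums at most one. The matrix $(I-\Pi/2)^{-1}$ is nonnegative with row sums at most two. Thus $G=2(I-\Pi/2)^{-1}X$ has the required properties. ∎

Let $\mathcal N(s)$ be the normal cone of the action box. Its elements have $\nu_j\ge0$ if $s_j=1$, $\nu_j\le0$ if $s_j=-1$, and $\nu_j=0$ otherwise. Define the *defect*
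$$D(s,y)=\min_{\nu\in\mathcal N(s)}\ \max_{j\in\mathcal C}|y_j+\nu_j| .$$
It is 1-Lipschitz in $y$ for the sup norm. Part 1 of Theorem 1 says exactly that $D(s,y)\le\epsilon$.

**Lemma 2.** *Under Assumptions 2 and 3, $y=F_t(s)-v^{\rm nom}$ satisfies $\|y\|_\infty\le2b+2\zeta+D(s,y)$.*

*Proof.* Let $s^*$ be the action from Assumption 3, with deviation $y^*$. Put $g=X(c(s-s^*))$, so that $\|y-y^*-g\|_\infty\le\zeta$.

Suppose $\max_i g_i>0$. The grid is connected and $g_0=0$, so the sum of $(Lg)_j$ over the maximizers of $g$ is positive. Some maximizer $j\in\mathcal C$ therefore has $s_j>s_j^*\ge-1$. This implies $y_j\le D(s,y)$.

In all cases, then, $\max_ig_i\le D(s,y)+b+\zeta$. The upper bound on $y$ follows, and the lower bound is symmetric. ∎

### 4.2 Proof of Theorem 1

Choose $C$ so that the hypothesis implies $\eta\le h_*^2/(64000\Lambda V)$. The definition of $\Lambda$ gives $\Lambda\ge\ln(64000V/h_*)$. In every sweep, $h_*\le h<2V$ and $\delta=h^2/(64000V)$. Consequently
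$$\Lambda\eta\le\delta\le h/6,\qquad 3^{-\Lambda}h\le\delta,\qquad a\le1,\qquad 1+\ln(1+2/a)\le\Lambda.\tag{7}$$

**Lemma 3.** *Suppose a sweep with parameter $h$ contains no event and starts with defect at most $4\Lambda h$. Then the defect is at most $6\Lambda h$ throughout the sweep, and at most $2\Lambda h$ at its end.*

*Proof.* Call $r=y+\mu s$, restricted to $\mathcal C$, the *signal*. Let $s_k$ and $r_k$ be the action and signal vectors at the end of frame $k$, with $k=0$ denoting the start of the sweep. Put $u_k=s_k-s_{k-1}$ and $u_0=0$.

Define the scalar function
$$H(u)=h\big(|u|-a\ln(1+|u|/a)\big).$$
Direct calculation gives
$$\int_0^r\psi_k=H(\psi_k(r)),\qquad \tfrac h2(|u|-a)\le H(u)\le h|u|.\tag{8}$$

We prove by induction that there are vectors $\tilde r_k$ and $\nu_k\in\mathcal N(s_k)$ such that
$$u_k=-\psi_k(\tilde r_k),\qquad \|\tilde r_k-\nu_k-r_k\|_\infty\le\delta,\tag{9}$$
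$$A\,H(u_k)\le haW\,\mathbf 1.\tag{10}$$
For $k=0$ we have $D(s_0,r_0)\le4\Lambda h+\mu\le\theta_0$. So we can choose $\tilde r_0=r_0+\nu_0$ inside the deadband.

Now consider frame $k\ge1$. Define, entrywise,
$$U(r)=[s_{k-1}-\psi_k(r)]-s_{k-1}.$$
Let $s^l,r^l$ be the action and signal after $l$ steps of the frame. Then $s^0=s_{k-1}$, $r^0=r_{k-1}$, and $s^{l}=s^0+U(r^{l-1})$.

*Step 1: the first move has little influence.* Put $w=a\mathbf 1+|U(r^0)|$. We claim that
$$w\le e^{2\delta/h}(a\mathbf 1+|u_{k-1}|).$$
Consider a coordinate with $U(r^0)>0$. There $s_{k-1}<1$, so $\nu_{k-1}\le0$, and (9) gives $r^0\ge\tilde r_{k-1}-\delta$. Hence $U(r^0)\le-\psi_k(\tilde r_{k-1}-\delta)$. The claim follows because $\theta_k\ge\theta_{k-1}-\delta$. Coordinates with $U(r^0)<0$ are symmetric, and those with $U(r^0)=0$ are trivial.

By (8) and (10), $A|u_{k-1}|\le3aW\mathbf 1$. Since $e^{2\delta/h}\le2$, we get $Aw\le8aW\mathbf 1\le(h/12)\mathbf 1$. Also $\mu\|w\|_\infty\le3\mu\le h/12$. Therefore
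$$\|w\|_\star\le h/6,\qquad\text{where }\ \|e\|_\star=\big\|A|e|\big\|_\infty+\mu\|e\|_\infty .$$

*Step 2: the frame converges.* Put $d_l=\|r^l-r^{l-1}\|_\infty$. Lemma 1 and Assumption 1 give $d_l\le\|s^l-s^{l-1}\|_\star+\eta$. In particular, $d_1\le h/6+\eta$.

Each coordinate of $U$ is Lipschitz, with $|U'|\le(a+|U|)/h$ almost everywhere. Within distance $h/2$ of $r^0$, this gives $|U'|\le e^{1/2}w/h\le2w/h$. While the signals remain in that region, $d_{l+1}\le d_l/3+\eta$, and so
$$d_l\le3^{-l}h/2+3\eta/2 .$$
These bounds sum to at most $h/4+3\Lambda\eta/2\le h/2$. By induction, the signals remain in the region for the whole frame. By (7), $d_\Lambda\le\delta$.

The function $\psi_k$ is continuous, nondecreasing, and onto. Clipping can therefore be written as
$$s^l-s^0=-\psi_k(r^{l-1}+\nu^l)\quad\text{for some }\nu^l\in\mathcal N(s^l).$$
Taking $l=\Lambda$ proves (9).

Since $|s^l-s^0|\le2$, the same identity gives $\|r^{l-1}+\nu^l\|_\infty\le\theta_k+h\ln(1+2/a)$. The defect after step $l$ is thus at most
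$$\theta_k+h\ln(1+2/a)+d_l+\mu\le\theta_k+\Lambda h.\tag{11}$$

*Step 3: the bound (10) is preserved.* Let $F$ be the voltage map at the end of the frame, and put $g=F(s_k)-F(s_{k-1})$. By (9) and $\Lambda\eta\le\delta$, on $\mathcal C$ we have
$$\big\|\tilde r_k-\tilde r_{k-1}-(\nu_k-\nu_{k-1})-g-\mu u_k\big\|_\infty\le3\delta .$$

Move each coordinate of $\tilde r_{k-1}$ toward zero by $\theta_{k-1}-\theta_k\le\delta$, stopping at zero. The resulting vector $r'$ satisfies $\psi_k(r')=-u_{k-1}$.

Normal cones are monotone, so $u_k(\nu_k-\nu_{k-1})\ge0$. Using convexity of $\int_0^r\psi_k$, then $4\delta=\mu a$ and (8), we obtain entrywise
$$
\begin{aligned}
H(u_k)-H(u_{k-1})&\le-u_k(\tilde r_k-r')\\
&\le-u_kg-\mu|u_k|(|u_k|-a)\\
&\le-u_kg-\mu a(|u_k|-a)\\
&\le-u_kg-\frac{\mu a}h\,H(u_k)+\mu a^2 .
\end{aligned}
$$
Apply $A$. Lemma 1 gives $A(u_kg)\ge0$, so
$$\Big(1+\frac{\mu a}h\Big)A\,H(u_k)\le(haW+\mu a^2W)\mathbf 1,$$
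which is (10).

This completes the induction. The lemma follows from (11), since $\theta_k\le5\Lambda h$ and $\theta_J=\Lambda h$. ∎

*Proof of Theorem 1.* A sweep lasts $J\Lambda\le260000\Lambda^2V/h$ steps. Summing over $h$ gives
$$P\le520000\Lambda^2V/h_*,\qquad P\eta\le9\Lambda h_* .$$
The first inequality is the stated bound on $P$.

*Recovery.* By Lemma 1 and Assumption 3, the defect is always at most $b+2W\le9V\le4\Lambda h^*$. Lemma 3 therefore applies to the first sweep of any event-free cycle. Its conclusion for $h$ is its hypothesis for $h/2$. So the cycle ends with defect at most $2\Lambda h_*=\epsilon/24$.

*Maintenance.* Suppose a cycle starts with defect at most $2\Lambda h_*$ and contains no event. As long as no inverter moves, the defect is at most $11\Lambda h_*$. In a sweep with $h\ge16h_*$, this gives
$$D(s,r)\le11\Lambda h_*+\mu\le\Lambda h\le\theta_k .$$
Each inverter is then inside its deadband or pushing against a limit. Hence no inverter moves in these sweeps.

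Lemma 3 applies to the remaining sweeps, which have $h\le8h_*$. It bounds the defect by $48\Lambda h_*=\epsilon$. If the cycle does contain an event, the same bound holds before that event, by causality.

If $t\ge2P$ and $(t-2P,t]$ contains no event, then the cycle preceding the current one was event-free. The defect at time $t$ is therefore at most $\epsilon$. This proves part 1, and Lemma 2 gives part 2. The final assertion is the maintenance argument applied from the first cycle onward. ∎

### 4.3 Proof of Theorem 3

Write the rule as $s(t+1)=T_t(s(t))$. The matrix $\tilde A=(I-A/(2W))^{-1}A$ is nonnegative with row sums at most $2W$. Define seminorms by $\|e\|_i^2=(\tilde Ae^2)_i$.

In the notation of Lemma 1,
$$A(2eg-g^2/W)\ge2\big(I-A/(2W)\big)g^2,$$
so $\tilde A(2eg-g^2/W)\ge2g^2$. Clipping is nonexpansive in each coordinate, and hence
$$\|T_t(s)-T_t(s')\|_i^2\le\lambda^2\|e-g/W\|_i^2\le\lambda^2\big(\|e\|_i^2-2g_i^2/W\big).\tag{12}$$

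Let $u(t)=s(t+1)-s(t)$. Away from events, (12) gives
$$\|u(t)\|_i\le\lambda\|u(t-1)\|_i+\lambda\eta\sqrt{2W}/W.$$
Iterating $k$ times yields $\|u(t)\|_i\le\sqrt{2W}(\eta/\mu+2\lambda^k)$.

By Brouwer's theorem, $T_t$ has a fixed point $s^\circ$. Its deviation $y^\circ$ satisfies $-(y^\circ+\mu s^\circ)\in\mathcal N(s^\circ)$ on $\mathcal C$. Lemma 2 then gives $\|y^\circ\|_\infty\le2b+2\zeta+\mu$.

Apply (12) to $s(t)$ and $s^\circ$, and put $x=\|s(t+1)-s^\circ\|_i$. Then
$$\frac2W\,(y_i(t)-y_i^\circ)^2\le(x+\|u(t)\|_i)^2-\frac{x^2}{\lambda^2}\le\frac{\|u(t)\|_i^2}{1-\lambda^2}.$$
The theorem follows because $1/(1-\lambda^2)\le1+W/\mu$. ∎

### 4.4 Proof of Theorem 2

We build many parallel feeders and hide how their buses are connected. To regulate a bus, the controller must infer a load bit of its parent. We show that each such inference raises the entropy of the voltage records further down the feeder, beyond what those records can hold.

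**The network.** Fix an even integer $R\ge2$, and put
$$K=\Big\lfloor\frac V{14\epsilon}\Big\rfloor,\qquad T=\Big\lfloor\frac K{65\log_2K}\Big\rfloor,\qquad N=2^{RK},\qquad \rho=14K+1 .$$
Taking $C'$ large makes $K$ exceed any required absolute constant.

There are $K$ layers, each with $N$ inverter buses. Layer 1 is attached to the substation. For $j\ge2$, layer $j$ is attached to layer $j-1$ by a uniformly random matching $\pi_j$. This produces $N$ feeders, each of which receives a uniform sign $\chi\in\{\pm1\}$.

Each inverter bus also has one leaf with no inverter, attached by a line of unit reactance. The leaf labels are permuted uniformly within each layer. All these random choices are independent and hidden, and $n=2KN$.

Choose the feeder reactances so that the diagonal entry of $X$ in layer $j$ is $\rho^j$. The inverter limits are $\pm c_j$, where $\rho c_1=7\epsilon+b$ and $\rho^jc_j=7\epsilon$ for $j\ge2$. The swing is at most $7K\epsilon+b\le V$. Set $q(0)=0$.

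**The loads.** Give each inverter bus a public string $\xi\in\{0,1\}^R$, using every string equally often in each layer.

Divide time into $R$ phases of length $2T$. In each phase, let $\varphi(t)$ rise linearly from $0$ to $5\epsilon$ and return to $0$. After the last phase, $\varphi=0$.

Along one feeder, let $\alpha_j(t)$ be $\rho^jq_j(t)$ rounded to the nearest multiple of $\epsilon/K^2$. Define the *output* $o_j(t)=\sum_{k\le j}\alpha_k(t)$. Since
$$(Xq)_j=\sum_{k\le j}\rho^kq_k+\rho^j\sum_{k>j}q_k,$$
we have $|o_j-(Xq)_j|\le\epsilon/(2K)+7\epsilon/(\rho-1)=\epsilon/K$.

In phase $r$, choose $v^{\rm par}(t)$ so that
$$y_j(t)=o_j(t)+\varphi(t)\xi_j^r,\qquad y_{\text{leaf of }j}(t)=y_j(t)+2b\chi.\tag{13}$$
The increments of $v^{\rm par}$ are at most $5\epsilon/T+2\epsilon/K$. This is at most $\eta$ when $C'$ is large.

To check Assumption 3, put all inverter buses of a feeder at deviation $-b\chi$. Its leaves are then at $b\chi$. The required vector $g=Xq$ has $|g_1|\le6\epsilon+b$ and $|g_j-g_{j-1}|\le6\epsilon$. For $j\ge2$, the injection $q=Lg$ therefore satisfies
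$$\rho^j|q_j|\le6\epsilon\,\frac{\rho+1}{\rho-1}\le7\epsilon,$$
and similarly $\rho|q_1|\le7\epsilon+b$. It lies within the limits.

**Counting facts.** An output is a multiple of $\epsilon/K^2$ in $[-2V,2V]$, so it takes at most $K^4$ values. Over the $2TR$ steps, there are at most
$$2^{R+1}K^{8TR}\le N^{1/4}$$
possible triples consisting of an output record, a string, and a sign.

The *type* of an array of $N$ symbols is its empirical distribution, and $\hat H$ denotes empirical entropy in bits. For alphabets of size at most $N^{1/4}$, put $\Gamma=(N+1)^{N^{1/4}}$. We use three standard facts [15, Chapter 2]:

- There are at most $\Gamma$ types.
- An array $Z$ has at least $\Gamma^{-1}2^{N\hat H(Z)}$ distinct rearrangements.
- For a fixed array $Z$, at most $2^{N\hat H(O\mid Z)}$ arrays $O$ have a given joint type with $Z$. Consequently $\sum_O2^{-N\hat H(O\mid Z)}\le\Gamma$.

**Controllers that ignore the leaves.** First consider a deterministic controller that reads only the inverter buses. Call a phase *good* if, at its peak, each layer has at most $N/20$ inverter buses with $|y|>\epsilon$.

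Fix a set $S$ of $R/2$ phases, and let $\mathcal G$ be the event that all of them are good. Let $O_j$ be the array of output records in layer $j$, and let $\Xi_j$ be the array of its strings restricted to $S$. Put $\mathsf H_j=\hat H(O_j\mid\Xi_j)$. We claim that for each $j\ge2$,
$$\Pr\big(\mathcal G\ \text{ and }\ \mathsf H_j<\mathsf H_{j-1}+|S|/4\big)\le\Gamma^22^{-N|S|/4}.\tag{14}$$

To prove this, fix all matchings except $\pi_j$. For each bus of layer $j$, record the outputs and the restricted string of its parent. This gives arrays $I=O_{j-1}\circ\pi_j$ and $Z=\Xi_{j-1}\circ\pi_j$. We make three observations.

*(a) The array $I$ determines all actions and outputs, and the map $I\mapsto O_j$ is injective.* The matching $\pi_j$ affects the outputs only through $I$, which proves the first statement. Conversely, suppose $O_j$ is known and the run has been reconstructed before time $t$. Then the actions at time $t$ are known. Subtracting the rounded actions of layer $j$ from $O_j(t)$ gives $I(t)$, and the reconstruction continues.

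*(b) Each possible pair $(I,Z)$ has probability at most $\Gamma\,2^{-N(\mathsf H_{j-1}+|S|)}$.* By (a), $I$ determines $O_{j-1}$. The uniform matching must rearrange the resulting fixed array $(O_{j-1},\Xi_{j-1})$ into $(I,Z)$. That array has empirical entropy $\mathsf H_{j-1}+|S|$, so the second counting fact applies.

*(c) On $\mathcal G$, each $I$ is compatible with at most $2^{N|S|/2}$ arrays $Z$.* At the peak of phase $r\in S$, equation (13) gives, along each feeder,
$$y_j-y_{j-1}=\alpha_j+5\epsilon(\xi_j^r-\xi_{j-1}^r).$$
For all but $N/10$ buses of layer $j$, the left side has absolute value at most $2\epsilon$. For these buses, the parent's bit is the integer nearest to $\xi_j^r+\alpha_j/(5\epsilon)$, which is determined by $I$. A Hamming ball of radius $N/10$ has at most $2^{N/2}$ points, proving (c).

Combining the observations with the third counting fact,
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\,2^{N(\mathsf H_{j-1}+|S|-\mathsf H_j)}\Big]\le\Gamma\,2^{N|S|/2}\sum_I2^{-N\mathsf H_j}\le\Gamma^22^{N|S|/2}.$$
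Markov's inequality proves (14).

Now $\mathsf H_1\ge0$, while for $K>65$,
$$\mathsf H_K\le8TR\log_2K\le8RK/65<(K-1)|S|/4 .$$
Some increment $\mathsf H_j-\mathsf H_{j-1}$ is therefore below $|S|/4$. By (14), $\Pr(\mathcal G)\le K\Gamma^22^{-N/4}$.

In a phase that is not good, more than $N/20$ distinct feeders have an inverter bus with $|y|>\epsilon$ at the peak. The signs $\chi$ are independent of these voltages. By (13), some leaf deviates by more than $2b+\epsilon$, except with probability at most $2^{-N/20}$.

Take a union bound over $S$ and over the phases. The probability of at most $R/2$ violations is at most
$$p_0=2^RK\Gamma^22^{-N/4}+R\,2^{-N/20}.$$

**General controllers.** Now let the deterministic controller also read the leaves. For each possible array $Y$ of labelled leaf records, feeding it $Y$ in place of the real readings defines a controller of the previous kind.

Fix the matchings and signs. The real run produces $Y$ only if the leaf permutations rearrange the leaf records of this modified run into $Y$, and in that case the two runs coincide. This has probability at most $1/\mathrm{arr}(Y)$, where $\mathrm{arr}(Y)$ counts the distinct rearrangements of $Y$ within layers.

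The number of violations in the modified run does not depend on the leaf labels. Moreover, $\sum_Y1/\mathrm{arr}(Y)\le\Gamma^K$. Hence the real run has at most $R/2$ violations with probability at most $\Gamma^Kp_0$. Since $K,R\le\log_2N$,
$$\Gamma^Kp_0\le2^{O(N^{1/4}\log^2N)-N/20}\le\tfrac12$$
when $K$ is large.

For a randomized controller, apply this bound to each value of its random seed and average. Some fixed network and choice of signs then give more than $R/2$ violations with probability at least $1/2$. Finally, $\log_2n\le2RK$, so
$$\frac R2\ge\frac{\log_2n}{4K}\ge\frac\epsilon V\log_2n .$$
Letting $R$ range over the even integers proves the theorem. ∎

## 5 Conclusion

For linearized grids with bounded swing and slowly moving loads, size-independent violation bounds begin at limits of $2b+\tilde\Theta(\sqrt{\eta V})$. Above this threshold, a synchronized local rule attains such a bound and recovers from arbitrary reconfigurations. It does so on lightly loaded radial AC grids as well, with the extra allowance $2\zeta$. Below the threshold, even centralized learning cannot remove the dependence on size.

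Several questions remain. The constants in Theorem 1 are too large for direct use, and we have not addressed control costs or meshed AC networks. The lower bound uses steeply tapered inverter ratings and loads that react to the current action, so the threshold could be lower for comparable ratings or oblivious loads. It would also be useful to reach the square-root rate without a common clock.
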